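# A short proof of the Ben-Ameur–Neto spectral bound for the maximum cut problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** maximum cut, eigenvalue bounds, orthogonal projections, semidefinite programming

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, with real edge weights $w_{ij}$ of arbitrary sign. For $S\subseteq V$, let $w(S)$ be the total weight of the edges joining $S$ to $V\setminus S$. The maximum cut problem asks for $w^*=\max_S w(S)$. We collect the weights in a symmetric matrix $W$, with zeros on the diagonal and at non-edges.

A standard upper bound on $w^*$ is the value of the semidefinite relaxation used by Goemans and Williamson [8]:

$$U_{SDP}=\max_{Z\in\mathcal E}\ \frac12\sum_{i<j}w_{ij}(1-z_{ij}),\qquad \mathcal E=\{Z\succeq0 \mid z_{ii}=1 \text{ for all } i\}.$$

Another comes from the least eigenvalue of $W$ (see [1]). Optimizing the latter over perturbations of the diagonal gives the bound of Delorme and Poljak [7], which equals $U_{SDP}$ [10]. Malik, Jaimoukha, Halikias and Gungah [9] improved on this value by measuring how close a sign vector can come to the extreme eigenspace. Ben-Ameur and Neto [4, Proposition 3.1] gave a bound that uses the whole spectrum in this way. It appears in journal form in [5] and is developed further in [2, 3, 6].

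The purpose of this note is to prove their bound, for all real weights and all diagonal perturbations, from one matrix identity. The identity is checked on the eigenvectors and then evaluated at a sign vector.

The manuscript [4] states the bound without proof. The argument I recall from the subsequent papers expands a sign vector in an eigenbasis and expresses the distances through its coordinates. It then eliminates these coordinates one at a time, by a chain of inequalities. The proof below needs neither the coordinates nor the induction. This comparison is from memory, as I did not have the full texts of those papers at hand. The identity itself is classical: it is summation by parts applied to the spectral decomposition, a device familiar from proofs of trace inequalities. The contribution is therefore a shorter derivation, not a new principle.

Section 2 contains the whole proof. The next two sections read off consequences, for which no priority is claimed: the cases of equality in Section 3, and the effect of relaxing the distances by semidefinite programming in Section 4. Section 5 concludes.

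## 2 Upper bound on the maximum weight of a cut

Fix any $u\in\mathbb R^n$ and put

$$M=W+\operatorname{Diag}(u),\qquad c=\frac12\sum_{i<j}w_{ij}+\frac14\sum_i u_i .$$

Encode $S\subseteq V$ by the vector $y\in\{-1,1\}^n$ that equals $1$ exactly on $S$. Since $y_i^2=1$,

$$w(S)=\frac12\sum_{i<j}w_{ij}(1-y_iy_j)=c-\frac14\,y^tMy. \tag{1}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_1,\dots,v_n$. Write $V_j=\operatorname{span}(v_1,\dots,v_j)$, and let

$$d_j=\min_{y\in\{-1,1\}^n}\operatorname{dist}(y,V_j),$$

where the distance is Euclidean.

**Proposition 2.1** (Ben-Ameur and Neto). *For all real weights and every $u\in\mathbb R^n$,*

$$w^*\le B(u):=c-\frac n4\lambda_1-\frac14\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,d_j^2 .$$

*Proof.* Let $Q_j$ be the orthogonal projector onto $V_j^\perp$. Then

$$M=\lambda_1I+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,Q_j. \tag{2}$$

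Indeed, $Q_jv_i$ is $v_i$ if $j<i$ and $0$ otherwise, so both sides map $v_i$ to $\lambda_iv_i$. For a sign vector $y$ we have $y^ty=n$ and $y^tQ_jy=\|Q_jy\|_2^2=\operatorname{dist}(y,V_j)^2$. Substituting (2) into (1) thus gives

$$w(S)=c-\frac n4\lambda_1-\frac14\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\operatorname{dist}(y,V_j)^2. \tag{3}$$

This is at most $B(u)$, because $\lambda_{j+1}\ge\lambda_j$ and $\operatorname{dist}(y,V_j)\ge d_j$. ∎

When $\sum_iu_i=0$ we have $c=\frac12\sum_{i<j}w_{ij}$, and the statement is exactly Proposition 3.1 of [4].

Only the indices with $\lambda_j<\lambda_{j+1}$ contribute to the sum. For these, $V_j$ is a sum of whole eigenspaces, so $B(u)$ does not depend on the choice of eigenvectors. Each term of the sum is nonnegative, so one may also drop terms, or replace any $d_j$ by a nonnegative lower bound.

## 3 Cases of equality

Formula (3) is exact, so it also describes what the bound loses.

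**Proposition 3.1.** *For all real weights and every $u\in\mathbb R^n$,*

$$B(u)-w^*=\frac14\min_{y\in\{-1,1\}^n}\ \sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\left(\operatorname{dist}(y,V_j)^2-d_j^2\right).$$

*Hence $B(u)=w^*$ if and only if a single sign vector attains $d_j$ for every $j$ with $\lambda_j<\lambda_{j+1}$. In particular, equality holds whenever $M$ has at most two distinct eigenvalues.*

*Proof.* Subtract (3) from $B(u)$ and minimize over $y$. All terms are nonnegative, which gives the criterion. If there are at most two distinct eigenvalues, at most one index $j$ has to be considered. ∎

This accounts for the tight examples singled out in [4]. In both, we take unit weights and $u=0$.

*Complete graphs.* For $n\ge2$, the only eigenvalues of $K_n$ are $-1$ and $n-1$, so the bound is exact.

*The cycle $C_5$.* The eigenvalues are $(-1-\sqrt5)/2$ twice, $(-1+\sqrt5)/2$ twice, and $2$. The relevant indices are therefore $j=2$ and $j=4$.

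Put $s=\sum_iy_i$, an odd integer. As $V_4$ is the orthogonal complement of the all-ones vector, $\operatorname{dist}(y,V_4)^2=s^2/5$. By (3), minimizing $\operatorname{dist}(y,V_2)$ amounts to maximizing $w(S)+\kappa s^2$, where $\kappa=(5-\sqrt5)/40$.

A cut of weight $4$ has $|S|\in\{2,3\}$, hence $s^2=1$, and gives the value $4+\kappa$. Every other cut has weight at most $2$ and gives at most $2+25\kappa<4$. So a cut of weight $4$ attains both $d_2$ and $d_4$, and the bound is exact.

## 4 On semidefinite approximations of the distances

Section 4 of [4] suggests replacing the distances by lower bounds obtained from a semidefinite relaxation. The basic such relaxation replaces $yy^t$ by a matrix of $\mathcal E$:

$$\delta_j^2=\min_{Z\in\mathcal E}\operatorname{tr}(Q_jZ),\qquad 0\le\delta_j\le d_j .$$

Let $B'(u)$ be the bound of Proposition 2.1 with $\delta_j$ in place of $d_j$. Identity (2) shows that this particular relaxation never improves on $U_{SDP}$.

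**Proposition 4.1.** *For all real weights and every $u\in\mathbb R^n$, we have $B'(u)\ge U_{SDP}$. If moreover $c-\frac n4\lambda_1=U_{SDP}$, then $B'(u)=U_{SDP}$, and $\delta_j=0$ whenever $\lambda_j<\lambda_{j+1}$.*

*Proof.* For $Z\in\mathcal E$, identity (2) and $\operatorname{tr}Z=n$ give

$$\frac12\sum_{i<j}w_{ij}(1-z_{ij})=c-\frac14\operatorname{tr}(MZ)=c-\frac n4\lambda_1-\frac14\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\operatorname{tr}(Q_jZ)\le B'(u).$$

Maximizing over $Z$ yields $U_{SDP}\le B'(u)\le c-\frac n4\lambda_1$. If the outer quantities coincide, each nonnegative term $(\lambda_{j+1}-\lambda_j)\delta_j^2$ must vanish. ∎

The additional hypothesis holds when $u$ is optimal for the eigenvalue bound [7, 10].

## 5 Perspectives

The bound of Ben-Ameur and Neto comes from writing $M-\lambda_1I$ as a nonnegative combination of nested projectors and minimizing each term separately. The proof of (2) uses only the symmetry of $M$. The same lines therefore bound from below any real quadratic form on any nonempty subset of a sphere centred at the origin.

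For the maximum cut problem, Proposition 4.1 shows that a gain over $U_{SDP}$ requires estimates of the distances stronger than the basic semidefinite ones. Relaxations with triangle inequalities are natural candidates.
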